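# On the supremum of a fractional function over an arbitrary closed set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a ratio of two polynomials of degree at most $m$, with positive denominator, over a closed unbounded set $X\subset\mathbb R^n$, where $m,n\ge2$. We attach to $X$ a family of Laurent arcs of order at most $2n(2m-1)^{n-1}$ which does not depend on the objective and yields all of its limits at infinity. This gives a necessary and sufficient condition for a finite supremum, the value of the supremum when it is not attained, and a necessary and sufficient condition for attainment on every tail of $X$. In particular, quadratic numerators need not be semidefinite. We also show that the order must be exponential in $n$. For affine denominators whose linear part is positive on the recession directions, this is already so for quadratic forms of rank three, whereas for forms that are semidefinite or of rank at most two the best order is exactly $2n-1$.

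*Keywords:* Fractional Programming, Recession Directions, Asymptotic Arcs

*2020 Mathematics Subject Classification.* Primary 90C32; Secondary 90C26, 14P10.

## 1 Introduction

When the feasible region is unbounded, a maximizing sequence may escape to infinity, and its limit direction does not always reveal whether the supremum is finite. Cambini, Carosi and Martein [2] studied this question on an arbitrary closed unbounded set $X\subset\mathbb R^n$ for the function

$$f(x)=\frac{x^TQx+a^Tx+a_0}{b^Tx+b_0}. \tag{1.1}$$

Let $O^+X$ be the set of limits of $x^k/\|x^k\|$ along feasible sequences with $\|x^k\|\to\infty$. For semidefinite $Q$, they pair a direction $d\in O^+X\cap\ker Q$ with a vector $w$ which records the deviation from $\ker Q$ at the scale $\sqrt{\|x^k\|}$. They obtain finiteness conditions, and they express a finite unattained supremum through the quotients $(w^TQw+a^Td)/b^Td$ (Theorems 3.2–3.4 of [2]). These arguments use the condition

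$$b^Td>0\quad\text{for every } d\in O^+X. \tag{1.2}$$

They also treat, without (1.2), numerators that are products of two affine functions. For the remaining matrices, the case $\max_{d\in O^+X}d^TQd=0$ is left undecided.

The later exact results known to us allow indefinite numerators but restrict the region. Lara [8] considers asymptotically linear sets, Nghi [10] a larger class of convex sets, and Nguyen, Sheu and Xia [11] a single two-sided quadratic constraint.

Here we keep $X$ arbitrary and remove the restrictions on the function. Theorem 3.1 covers all ratios of polynomials of degree at most $m$ with positive denominator, by means of one family of arcs attached to $X$. Theorem 3.2 extends the formula of [2] to every symmetric $Q$ under (1.2). Section 4 estimates the least order of arcs that suffices for every $X$:

| Class of objectives | Least sufficient order |
|---|---|
| (1.1) with (1.2), $Q$ semidefinite or of rank $\le2$ | exactly $2n-1$ |
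| (1.1) with (1.2), $Q$ of rank $\le3$, or $Q$ arbitrary | between $2^{n-1}+1$ and $2n\,3^{n-1}$ |
| product of two affine functions over a positive affine one | between $2^{n-1}$ and $n\,2^{n-1}$ |
| ratios of degree $\le m$ with positive denominator | between $m^{n-1}$ and $2n(2m-1)^{n-1}$ |

Only in the first row do we determine the exact value.

Several of the tools have earlier sources. Iterated directions describe the limits of linear functions in the astral space of Dudík, Schapire and Telgarsky [3]; we apply that device to vectors of monomials. Jelonek and Kurdyka [6] use truncated Laurent arcs to reach the asymptotic values of a given polynomial map. Grandjean and Michalska [5] construct curves testing the growth of polynomials on semialgebraic sets that are fat at infinity. Basu and Roy [1] select curves of degree $O(m)^{4n+3}$ in semialgebraic sets, and their result could replace our Lemma 2.2 at the price of a larger exponential bound. The proof of that lemma follows the known method of perturbing a Lagrange system and counting its solutions [7], [12]. The difference in our setting is that $X$ may contain no curve at all, and a single arc has to imitate a sequence for all objectives at once.

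Throughout, $n\ge2$. A sequence is *divergent* if its norm tends to infinity. Subsequences are not relabelled, and limits of scalars are taken in $[-\infty,+\infty]$.

## 2 Scales and arcs of a divergent sequence

Let $\mathcal P_m$ be the space of real polynomials on $\mathbb R^n$ of degree at most $m$.

**Definition 2.1** *A scale of a sequence $\{x^k\}$ in $\mathcal P_m$ is a basis $g_1,\dots,g_N$ of $\mathcal P_m$, together with an index $r\ge1$, such that for large $k$*

$$g_i(x^k)>0\ \ (i\le r),\qquad g_i(x^k)=0\ \ (i>r),$$

*and $g_{i+1}(x^k)/g_i(x^k)\to0$ for $i<r$. A scale of a curve $\gamma(s)$, $s\to+\infty$, is defined in the same way.*

Scales are found by repeating the construction of a recession direction.

**Lemma 2.1** *i) Every sequence of nonzero vectors of $\mathbb R^N$ has a subsequence of the form $z^k=\sum_{i=1}^r\rho_i^ke_i$, where $e_1,\dots,e_r$ are orthonormal, $\rho_i^k>0$ and $\rho^k_{i+1}/\rho^k_i\to0$.*

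*ii) Every sequence in $\mathbb R^n$ has a subsequence which admits a scale in $\mathcal P_m$.*

*iii) Suppose that two sequences or curves have a common scale, and let $p,q\in\mathcal P_m$. Then $p$ is eventually positive on both, eventually negative on both, or eventually zero on both. If $q$ is not eventually zero, then $p/q$ has the same limit on both.*

**Proof.** i) Along a subsequence, $z^k/\|z^k\|\to e_1$ and $\rho_1^k=e_1^Tz^k>0$. The remainder $z^k-\rho_1^ke_1$ lies in $e_1^\perp$ and is $o(\rho_1^k)$. If it vanishes along a subsequence we stop. Otherwise we repeat the argument in $e_1^\perp$.

ii) Apply i) to the vector of all monomials of degree at most $m$ evaluated at $x^k$. Complete $e_1,\dots,e_r$ to an orthonormal basis, and let $g_i$ be the polynomial with coefficient vector $e_i$.

iii) Write $p=\sum c_ig_i$. If $c_1=\dots=c_r=0$, then $p$ is eventually zero on both. Otherwise $p=c_ig_i(1+o(1))$ on both, where $i$ is the first index with $c_i\ne0$. Finally, for $i,j\le r$ the quotient $g_i/g_j$ tends to $+\infty$, $1$ or $0$ according as $i<j$, $i=j$ or $i>j$. ■

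From now on $m\ge2$ and

$$\delta=2n(2m-1)^{n-1}.$$

We use two classical facts about complex varieties.

**(B)** *Multihomogeneous Bézout bound* [9]. Consider $n_1+n_2+n_3$ polynomial equations on $\mathbb C^{n_1}\times\mathbb C^{n_2}\times\mathbb C^{n_3}$, the $i$-th having degrees at most $(d_{i1},d_{i2},d_{i3})$ in the three groups of variables. The number of isolated solutions is at most the coefficient of $Y^{n_1}E^{n_2}M^{n_3}$ in $\prod_i(d_{i1}Y+d_{i2}E+d_{i3}M)$.

**(C)** *Compactness of Chow varieties* [4, Chapter 4]. Every sequence of possibly reducible curves $C^\nu\subset\mathbb P^n(\mathbb C)$ of degree at most $\delta$ has a subsequence with the following property: one curve of degree at most $\delta$ contains all cluster points of all sequences $z^\nu\in C^\nu$.

**Lemma 2.2** *Let $h_0(y),h_1(y,\varepsilon),\dots,h_t(y,\varepsilon)$ be real polynomials of degree at most $m$ in $y\in\mathbb R^n$ and at most $1$ in $\varepsilon$, with $h_1=1-\|y\|^2$. Suppose that*

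$$F_l=\{y: h_i(y,1/l)\ge0,\ i=1,\dots,t\}$$

*is nonempty for $l=1,2,\dots$ Then maximum points $z^l$ of $h_0$ on $F_l$ can be chosen so that they all lie in the union of a finite set and finitely many complex algebraic curves, each of degree at most $\delta$.*

**Proof.** *Step 1: perturbation.* For $u\in\mathbb R^n$, $c\in\mathbb R^t$ and $I\subset\{1,\dots,t\}$ consider the system

$$h_i(y,\varepsilon)+c_i=0\ \ (i\in I),\qquad \nabla h_0(y)+u+\sum_{i\in I}\mu_i\nabla_yh_i(y,\varepsilon)=0. \tag{2.1}$$

For every $I$ and every $\varepsilon=1/l$, apply Sard's theorem to the maps

$$y\mapsto(h_i)_{i\in I},\qquad (y,\mu)\mapsto\Big((h_i)_{i\in I},\ \nabla h_0+\sum_{i\in I}\mu_i\nabla_yh_i\Big).$$

There are countably many such maps. Hence almost every $(u,c)$ has the following two properties for all $I$ and $l$. The gradients $\nabla_yh_i$, $i\in I$, are independent wherever the first group of equations in (2.1) holds. The Jacobian of (2.1) with respect to $(y,\mu)$ is nonsingular at every real solution.

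Choose such pairs $(u^\nu,c^\nu)\to0$ with $0<c_i^\nu\le1$. Let $z^{\nu,l}$ maximize $h_0(y)+(u^\nu)^Ty$ subject to $h_i(y,1/l)+c_i^\nu\ge0$, $i=1,\dots,t$. This region is closed, contains $F_l$ and lies in the ball $\|y\|^2\le2$. The active set $I$ at $z^{\nu,l}$ has at most $n$ elements. By the Lagrange rule, $z^{\nu,l}$ extends to a solution of (2.1) with $\varepsilon=1/l$.

*Step 2: degree count.* Fix $\nu$ and $I$, with $j=|I|\le n$. Call a complex solution $(y,\varepsilon,\mu)$ of (2.1) *regular* if the Jacobian with respect to $(y,\mu)$ is nonsingular there. Near a regular solution, the solution set is a graph over $\varepsilon$. So an irreducible component containing a regular solution is a curve on which $\varepsilon$ is not constant, and all but finitely many of its points are regular. We consider only these components.

First take those on which $y$ is constant, and let $S_I^\nu$ be the set of these constant values. For a generic $\varepsilon$, each such component supplies its own isolated solution of $n+j$ equations of degree at most $m$ in $(y,\mu)$. Thus $|S_I^\nu|\le m^{2n}$.

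Project the other components to the $y$-space, and let $C_I^\nu$ be the projective closure of the image. It is empty or a curve. A generic hyperplane meets it in $\deg C_I^\nu$ distinct points, each the image of a regular solution on one of these components. Those solutions are isolated once the equation of the hyperplane is added to (2.1). By (B), $\deg C_I^\nu$ is at most the coefficient of $Y^nEM^j$ in

$$Y\,(mY+E)^j\,\big((m-1)Y+E+M\big)^n.$$

This equals the coefficient of $Y^{n-1}E$ in

$$\binom nj(mY+E)^j\big((m-1)Y+E\big)^{n-j}.$$

These polynomials have nonnegative coefficients, and their sum over $j=0,\dots,n$ is $((2m-1)Y+2E)^n$. Therefore $\deg C_I^\nu\le\delta$.

*Step 3: passage to the limit.* By a diagonal argument we may assume that $z^{\nu,l}\to z^l$ for every $l$. Then $z^l\in F_l$. Every point of $F_l$ is feasible for the perturbed problems, so $z^l$ maximizes $h_0$ on $F_l$.

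There are finitely many sets $I$. After a further extraction, for each $I$ the points of $S_I^\nu$ converge in $\mathbb P^n(\mathbb C)$ to those of a finite set $S_I$, and (C) provides a curve $C_I$ for the sequence $C_I^\nu$. Since $z^{\nu,l}\in\bigcup_I(S_I^\nu\cup C_I^\nu)$, we obtain $z^l\in\bigcup_I(S_I\cup C_I)$ for all $l$. ■

**Definition 2.2** *An arc of order $D\ge1$ is a series*

$$\gamma(s)=\sum_{j=-\infty}^{D}v_js^j,\qquad v_j\in\mathbb R^n,\quad v_D\neq0,$$

*which converges for large $s$. It is admissible if $D\le\delta$ and if, for every $p\in\mathcal P_m$, the series $p(\gamma(s))$ either is zero or has leading exponent at least $m(D-\delta)$.*

**Remark 2.1** Deleting the terms with $j<D-m\delta$ changes $p(\gamma(s))$ by $O(s^{m(D-\delta)-1})$. Hence, for an admissible arc, the first $m\delta+1$ coefficients decide whether $p(\gamma(s))$ is zero and, if it is not, give its leading term. Nothing else about these arcs is used in Section 3.

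We can now replace any divergent sequence, however irregular, by an admissible arc.

**Theorem 2.1** *Every divergent sequence in $\mathbb R^n$ has a subsequence which shares a scale in $\mathcal P_m$ with an admissible arc.*

**Proof.** By Lemma 2.1 we may assume that $\{x^k\}$ has a scale $g_1,\dots,g_N$ with index $r$. After an extraction and an orthogonal change of coordinates, $x^k/\|x^k\|\to(1,0,\dots,0)$.

Consider the involution

$$\pi(x)=(1/x_1,\ x_2/x_1,\ \dots,\ x_n/x_1)$$

of the half-space $x_1>0$. The formula $p^*(y)=y_1^m\,p(\pi(y))$ defines a linear bijection of $\mathcal P_m$. Put $G_i=g_i^*$. A sequence or curve in the half-space has the scale $(g_i)$ exactly when its image under $\pi$ has the scale $(G_i)$. In particular $y^k=\pi(x^k)$ has the scale $(G_i)$, with $y^k\to0$ and $y_1^k>0$.

Apply Lemma 2.2 to $h_0=G_r$ and the constraints

$$1-\|y\|^2\ge0,\qquad \varepsilon G_i-G_{i+1}\ge0\ \ (i<r),\qquad \pm G_i\ge0\ \ (i>r).$$

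Each $F_l$ contains $y^k$ for large $k$, so $G_r(z^l)>0$. The constraints then give

$$0<G_{i+1}(z^l)\le G_i(z^l)/l\ \ (i<r),\qquad G_i(z^l)=0\ \ (i>r).$$

Thus $\{z^l\}$ also has the scale $(G_i)$. By Lemma 2.1 iii), $z^l\to0$ and $z_1^l>0$ for large $l$. So the $z^l$ take infinitely many values, and infinitely many of these lie on one irreducible projective curve $C$ of degree at most $\delta$.

Having infinitely many real points, $C$ is invariant under complex conjugation. Conjugation lifts to an antiholomorphic involution of the normalization of $C$. Those $z^l$ which are nonsingular points of $C$ lift to fixed points, and a subsequence of the lifts converges to a fixed point $P$ lying over $0$. Take a local coordinate $\tau$ at $P$ in which the involution is $\tau\mapsto\bar\tau$. We obtain a convergent power series $y(\tau)$ with real coefficients such that $z^l=y(\tau_l)$ along a subsequence, with real $\tau_l\to0$. Changing the sign of $\tau$ if necessary, we may take $\tau_l>0$.

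The functions $G_i(y(\tau))$ are analytic at $0$. For $i>r$ they vanish at the $\tau_l$, hence identically. For $i\le r$ they are positive at the $\tau_l$, hence for all small $\tau>0$, and the same holds for $y_1(\tau)$. For $i<r$ the meromorphic function $G_{i+1}(y(\tau))/G_i(y(\tau))$ tends to $0$ along $\{\tau_l\}$, hence as $\tau\to0$. Therefore

$$\gamma(s)=\pi(y(1/s))$$

has the scale $(g_i)$.

Since $y(0)=0$, the curve $\gamma$ is an arc whose order $D$ is the order of vanishing of $y_1(\tau)$. By Bézout's theorem, a polynomial of degree at most $e$ which is not identically zero on $C$ vanishes at $P$ to order at most $e\delta$. Taking $y_1$ gives $D\le\delta$. Taking $p^*$ shows that

$$p(\gamma(s))=p^*(y(1/s))\,/\,y_1(1/s)^m$$

is zero or has leading exponent at least $mD-m\delta$. ■

## 3 On the supremum of a general fractional problem

Let $X\subset\mathbb R^n$ be closed and unbounded. We study

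$$\sup_{x\in X}\Big[f(x)=\frac{p(x)}{q(x)}\Big],\qquad p,q\in\mathcal P_m,\quad q>0\text{ on }X. \tag{3.1}$$

The denominator is allowed to tend to zero along divergent feasible sequences. Put

$$L(f)=\limsup_{x\in X,\ \|x\|\to\infty}f(x),\qquad X_R=\{x\in X:\|x\|\ge R\}.$$

We call the sets $X_R$ the *tails* of $X$. For an arc on which $q$ is eventually positive, write $f(\gamma)=\lim_{s\to+\infty}f(\gamma(s))$.

**Definition 3.1** *The family $\Gamma(X)$ of asymptotic arcs of $X$ consists of the admissible arcs which share a scale in $\mathcal P_m$ with some divergent sequence of $X$.*

Like $O^+X$, this family is determined by the divergent sequences of the region. For given $m$ it does not depend on the objective.

**Theorem 3.1** *In Problem (3.1), $q$ is eventually positive on every $\gamma\in\Gamma(X)$, and the following hold.*

*i) The limits of $f$ along divergent feasible sequences are exactly the values $f(\gamma)$, $\gamma\in\Gamma(X)$. In particular*

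$$L(f)=\max_{\gamma\in\Gamma(X)}f(\gamma).$$

*ii) The supremum is finite if and only if $f(\gamma)<+\infty$ for every $\gamma\in\Gamma(X)$.*

*iii) The supremum is attained if and only if $f(x)\ge L(f)$ for some $x\in X$. If it is not attained, it equals $\max_{\gamma\in\Gamma(X)}f(\gamma)$.*

*iv) The function $f$ attains a maximum on every tail $X_R$, $R\ge0$, if and only if some $\gamma\in\Gamma(X)$ satisfies $f(\gamma(s))\ge L(f)$ for all large $s$.*

**Proof.** Every $\gamma\in\Gamma(X)$ shares a scale with a divergent feasible sequence. By Theorem 2.1, every divergent feasible sequence has a subsequence sharing a scale with some $\gamma\in\Gamma(X)$. Lemma 2.1 iii) now gives the positivity of $q$ and the first claim of i). The second claim follows because $L(f)$ is itself the limit of $f$ along a divergent feasible sequence.

Clearly $\sup_Xf\ge L(f)$. If the inequality is strict, a maximizing sequence is bounded, so the supremum is attained and finite. Otherwise $\sup_Xf=L(f)$. Together with i), this proves ii) and iii).

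iv) Each tail is closed and unbounded and gives the same value $L(f)$. By iii), $f$ attains a maximum on all tails exactly when $\{x\in X:f(x)\ge L(f)\}$ is unbounded. If $L(f)$ is finite, this means that the polynomial $p-L(f)q\in\mathcal P_m$ is nonnegative along some divergent feasible sequence. By Theorem 2.1 and Lemma 2.1 iii), this is equivalent to its being eventually nonnegative on some $\gamma\in\Gamma(X)$. If $L(f)=-\infty$ both conditions in iv) hold, and if $L(f)=+\infty$ both fail. ■

**Remark 3.1** Suppose that $X$ is described by finitely many equations and inequalities of degree at most $m$. Then Lemma 2.1 iii) shows that every asymptotic arc is eventually feasible. For a general closed set the arcs need not meet $X$.

We now return to the function (1.1) and take $m=2$. For an arc of order $D$ put

$$c_l(\gamma)=\sum_{i+j=l}v_i^TQv_j,\qquad D\le l\le2D.$$

These numbers involve only $v_0,\dots,v_D$. So for $\gamma\in\Gamma(X)$ they depend only on a polynomial curve of degree at most $2n\,3^{n-1}$. Let $\Gamma_Q(X)$ be the set of $\gamma\in\Gamma(X)$ with $c_{2D}(\gamma)=\dots=c_{D+1}(\gamma)=0$.

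**Theorem 3.2** *Let $f$ be given by (1.1), with any symmetric matrix $Q$. Assume that the denominator is positive on $X$ and that (1.2) holds.*

*i) The supremum is finite if and only if, for every $\gamma\in\Gamma(X)\setminus\Gamma_Q(X)$, the first nonzero number among $c_{2D}(\gamma),\dots,c_{D+1}(\gamma)$ is negative.*

*ii) If the supremum is finite and not attained, then $\Gamma_Q(X)\ne\emptyset$ and*

$$\sup_{x\in X}f(x)=\max_{\gamma\in\Gamma_Q(X)}\frac{\sum_{i=0}^Dv_i^TQv_{D-i}+a^Tv_D}{b^Tv_D}. \tag{3.2}$$

**Proof.** Let $\gamma\in\Gamma(X)$ share a scale with a divergent sequence $\{x^k\}\subset X$. Apply Lemma 2.1 iii) to $v_D^Tx$ and to the quotients $x_i/v_D^Tx$. This gives $x^k/\|x^k\|\to v_D/\|v_D\|$, so $b^Tv_D>0$ by (1.2). Moreover

$$f(\gamma(s))=\frac{\sum_{l=D}^{2D}c_l(\gamma)s^{l-D}+a^Tv_D+o(1)}{b^Tv_D+o(1)}.$$

If $\gamma\in\Gamma_Q(X)$, then $f(\gamma)$ is the quotient in (3.2). Otherwise $f(\gamma)$ is infinite, with the sign of the first nonzero coefficient. Both claims follow from Theorem 3.1. ■

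**Remark 3.2** The first coefficient, $c_{2D}=v_D^TQv_D$, is the recession test of [2, Theorem 3.1].

Suppose that $Q$ is semidefinite. If $J$ is the largest index with $Qv_J\ne0$, then $\gamma(s)^TQ\gamma(s)$ has leading term $v_J^TQv_J\,s^{2J}$. Hence an asymptotic arc belongs to $\Gamma_Q(X)$ exactly when $Qv_j=0$ for all $j>D/2$. Rescale $s$ so that $d=v_D$ is a unit vector, and put $w=v_{D/2}$, or $w=0$ if $D$ is odd. The quotient in (3.2) becomes $(w^TQw+a^Td)/b^Td$, the expression found in [2].

The next example has an indefinite nonsingular matrix and a region that is not semialgebraic.

**Example 3.1** Let $X=\{(u,\ u/\log u,\ 1+u/\log^2u):u\ge3\}$. All its divergent sequences have the scale

$$x_1^2,\ \ x_1x_2,\ \ x_2^2,\ \ x_2x_3,\ \ x_3^2,\ \ x_1,\ \ x_2,\ \ x_3,\ \ 1,\ \ x_1x_3-x_2^2-x_1$$

with $r=9$. So does the admissible arc $\gamma(s)=(s^5,s^4,s^3+1)$. This one arc therefore gives $L(f)$ for every ratio of quadratic functions with positive denominator on $X$.

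Take $f=(x_1x_3-x_2^2+tx_2)/x_1$. The only recession direction is $d=(1,0,0)$, and $d^TQd=0$, so the criteria of [2] are inconclusive. Here $f(\gamma(s))=1+t/s$. Thus $L(f)=1$ and the supremum is finite for every $t$. For $t\ge0$ it is attained, by Theorem 3.1 iv). For $t<0$ we have $f<1$ on $X$, so the supremum is $1$ and is not attained.

A positive lower bound on the denominator does not imply (1.2).

**Example 3.2** On $X=\mathbb R^2_+$ let $f=(x_1-x_2^2)/(x_2+1)$. The matrix is negative semidefinite and the denominator is at least $1$, yet $f(\gamma)=+\infty$ for $\gamma(s)=(s,0)$. So the finiteness assertion of [2, Theorem 3.2] has to be read with hypothesis (1.2). Theorem 3.1 does not need that hypothesis.

## 4 On the order of the asymptotic arcs

We now ask whether some other family of arcs, of lower order, could do the same work. Let $\mathcal F$ be a class of ratios whose denominators are positive on $X$.

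**Definition 4.1** *A nonempty family $\Gamma$ of arcs, admissible or not, represents $X$ for $\mathcal F$ if, for every $f\in\mathcal F$, the denominator is eventually positive on each arc of $\Gamma$ and $L(f)=\sup_{\gamma\in\Gamma}f(\gamma)$.*

**Lemma 4.1** *Let $\Gamma$ represent $X$ for $\mathcal F$, and let $\pm f\in\mathcal F$. If $f(x)\to\lambda$ as $\|x\|\to\infty$ in $X$, then $f(\gamma)=\lambda$ for every $\gamma\in\Gamma$.*

**Proof.** We have $f(\gamma)\le L(f)=\lambda$ and $-f(\gamma)\le L(-f)=-\lambda$. ■

It follows that exponential orders cannot be avoided.

**Theorem 4.1** *i) There is a closed unbounded $X\subset\mathbb R^n$ such that every family representing $X$ for the functions (1.1) with (1.2) and $\operatorname{rank}Q\le3$ consists of arcs of order greater than $2^{n-1}$.*

*ii) There is a closed unbounded $X\subset\mathbb R^n$ such that every family representing $X$ for the functions (3.1) consists of arcs of order at least $m^{n-1}$.*

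**Proof.** i) Let $X$ be the curve

$$x_1=u,\qquad x_i=u\,(\log u)^{-2^{i-2}}\ \ (2\le i\le n),\qquad u\ge3.$$

The denominator $x_1$ satisfies (1.2). At infinity on $X$ we have

$$\frac{x_i}{x_1}\to0\ \ (i\ge2),\qquad \frac{x_i^2-x_1x_{i+1}}{x_1}\to0\ \ (2\le i<n),\qquad \frac{x_n^2}{x_1}\to+\infty.$$

By Lemma 4.1 the same limits hold on any arc of a representing family. Let $D$ be its order and put $y_i=x_i/x_1$ along it.

The first group of limits shows that $x_1$ has leading exponent $D$ and that $y_2=O(s^{-1})$. The second gives $y_{i+1}=y_i^2+o(s^{-D})$. By induction, $y_n=O(s^{-e})$ with $e=\min\{2^{n-2},D\}$. Hence $x_n^2/x_1=O(s^{D-2e})$, and the last limit forces $D>2e$. So $e=2^{n-2}$ and $D>2^{n-1}$.

ii) Let $X=\{(u,u^m,u^{m^2},\dots,u^{m^{n-1}}):u\ge1\}$. On an arc of a representing family, $x_1\to+\infty$ and $x_{i+1}-x_i^m\to0$ for $i<n$. The leading exponent of $x_n$ is therefore at least $m^{n-1}$. ■

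Thus, for fixed $n$, the bound $\delta$ has the right order of growth in $m$. For $m=2$ the least sufficient order is $2^{\Theta(n)}$.

### 4.1 Particular cases

For the two kinds of numerator considered in [2], the arcs can be written explicitly. Under (1.2) their order is only linear in $n$.

**Theorem 4.2** *Let $\mathcal F$ be the class of functions (1.1), with denominator positive on $X$ and satisfying (1.2), in which $Q$ is semidefinite or has rank at most two. Every closed unbounded $X\subset\mathbb R^n$ is represented for $\mathcal F$ by polynomial arcs of order at most $2n-1$. For some $X$, no representing family contains an arc of lower order.*

**Proof.** For the upper bound it suffices to find, for each divergent feasible sequence, a subsequence and an arc on which all $f\in\mathcal F$ have the same limits.

Write $x^k=\sum_{i\le r}\rho_ie_i$ as in Lemma 2.1 i), omitting the index $k$ from $\rho_i$. Then $\rho_1\to\infty$ and $e_1\in O^+X$. We may assume that each $\rho_i$ has a limit. Terms with $\rho_i\to0$ change the numerator and the denominator by $o(\rho_1)$, so we delete them and reduce $r$ accordingly.

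Put $\lambda_i=\log(\rho_i/\sqrt{\rho_1})$, and extract so that all $\lambda_i\pm\lambda_j$ have limits. Then $\lambda_1\to+\infty$, $\lambda_i-\lambda_{i+1}\to+\infty$, and $\lambda_1+\lambda_r$ is bounded below.

Place $i$ and $j$ in the same class when $|\lambda_i|-|\lambda_j|$ is bounded. The classes are totally ordered by the size of $|\lambda_i|$. Each class is a single index, or a pair $i,j$ with $\lambda_i\to+\infty$ and $\lambda_j\to-\infty$. At most one $\lambda_i$ is bounded, and its index then forms the lowest class.

Number the classes upwards by $0,1,2,\dots$ if some $\lambda_i$ is bounded, and by $\frac12,\frac32,\dots$ otherwise. Let $\beta_i$ be the number of the class of $i$, taken with a minus sign if $\lambda_i\to-\infty$. Then $\beta_1>\dots>\beta_r$. Moreover $\beta_i+\beta_j$ is positive, zero or negative according as the limit of $\lambda_i+\lambda_j$ is $+\infty$, finite or $-\infty$. Hence the numbers $\alpha_i=\beta_1+\beta_i$ are strictly decreasing nonnegative integers, and $1\le\alpha_1\le2n-1$.

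If $\lambda_i$ is bounded, put $\kappa_i=\exp(\lim\lambda_i)$. For a class $\{i,j\}$ with $\lambda_j\to-\infty$ and $\lambda_i\to+\infty$, put $\kappa_j=\exp(\lim(\lambda_i+\lambda_j))$. Let all other $\kappa_i$ equal $1$, so that $\kappa_1=1$. Define

$$\sigma_i(s)=\kappa_is^{\alpha_i},\qquad\gamma(s)=\sum_{i\le r}\sigma_i(s)e_i.$$

By construction,

$$\lim_{s\to\infty}\frac{\sigma_i\sigma_j}{\sigma_1}=\lim_{s\to\infty}\kappa_i\kappa_js^{\beta_i+\beta_j}=\lim_{k\to\infty}\frac{\rho_i\rho_j}{\rho_1}\qquad\text{for all }i,j. \tag{4.1}$$

A linear form $\ell$ either vanishes on all the $e_i$, or is asymptotic to $\ell(e_i)\rho_i$ on the sequence and to $\ell(e_i)\sigma_i$ on the arc, where $i$ is the first index with $\ell(e_i)\ne0$. So by (4.1), for any two linear forms, $\ell\ell'/\rho_1$ on the sequence and $\ell\ell'/\sigma_1$ on the arc have the same limit.

The form $x^TQx$ is either one such product or, up to sign, a sum of squares of linear forms. In the second case the limits of the terms have one sign and can be added. The affine part of the numerator and the denominator, divided by $\rho_1$ or $\sigma_1$, tend to $a^Te_1$ and to $b^Te_1>0$. Therefore $f(\gamma)=\lim f(x^k)$.

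For the lower bound take

$$X=\{(u,\ u/\log u,\ \dots,\ u/\log^{n-1}u):u\ge3\}.$$

At infinity on $X$ we have $x_i/x_1\to0$ for $i\ge2$, and $(c^Tx)^2/x_1\to+\infty$ for every $c\ne0$. By Lemma 4.1 the same holds on any arc of a representing family. If its order is $D$, then $x_1$ has leading exponent $D$. Choose $c\ne0$ orthogonal to the $n-1$ vectors $v_D,\dots,v_{D-n+2}$. Then $(c^Tx)^2/x_1=O(s^{D-2n+2})$ on the arc, and so $D\ge2n-1$. ■

Without (1.2), products of affine functions also need exponential orders. Here the two bounds differ only by a factor $n$.

**Theorem 4.3** *Let $\mathcal F$ be the class of functions*

$$f(x)=\frac{(a^Tx+a_0)(c^Tx+c_0)}{b^Tx+b_0}$$

*with denominator positive on $X$. Every closed unbounded $X\subset\mathbb R^n$ is represented for $\mathcal F$ by arcs of order at most $n\,2^{n-1}$, each having monomial components in suitable affine coordinates. For some $X$, every arc of a representing family has order at least $2^{n-1}$.*

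**Proof.** Take a divergent feasible sequence with a scale in $\mathcal P_1$. The constant $1$ is asymptotic to a positive multiple of one member of the scale, and we replace that member by $\xi_0=1$. The other members form affine coordinates $\xi_1,\dots,\xi_n$. Say $\xi_1,\dots,\xi_t$ are positive on the sequence and the rest vanish on it.

Put $\lambda^k=(\log\xi_i(x^k))_{1\le i\le t}$. Consider the linear forms

$$\omega(\alpha)=\alpha_i+\alpha_j-\alpha_l,\qquad 0\le i,j,l\le t,$$

on $\mathbb R^t$, with the convention $\alpha_0=0$. Extract so that every $\omega(\lambda^k)$ has a limit. Let $K$ be the cone defined by $\omega\ge0$, $\omega=0$ or $\omega\le0$, according as that limit is $+\infty$, finite or $-\infty$. It is pointed, since the coordinates are among the forms.

Let $V$ be the common kernel of the forms with finite limit. Write $\lambda^k=\theta^k+\eta^k$ with $\theta^k\in V$ and $\eta^k\in V^\perp$. Those forms separate the points of $V^\perp$, so $\eta^k$ converges to some $\eta$. For a fixed large $k$, the vector $\theta^k$ therefore lies in $K$ and satisfies all its inequalities strictly. By Carathéodory's theorem, it is a positive combination of generators of at most $t$ extreme rays of $K$.

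An extreme ray is determined by $t-1$ independent equations $\omega=0$. So it has an integer generator whose entries are, up to sign, minors of order $t-1$ of these equations. Schinzel's inequality [13] states that every real square matrix $A=(a_{ij})$ satisfies

$$|\det A|\le\prod_i\max\Big\{\sum_j\max(a_{ij},0),\ \sum_j\max(-a_{ij},0)\Big\}.$$

Our minors are thus at most $2^{t-1}$ in absolute value. Let $\alpha$ be the sum of the integer generators of the chosen rays. It lies in $K$, satisfies all the inequalities strictly, and has $|\alpha_i|\le n\,2^{n-1}$.

Define $\gamma$ by

$$\xi_i=e^{\eta_i}s^{\alpha_i}\ \ (1\le i\le t),\qquad \xi_i=0\ \ (i>t).$$

Every quotient $\xi_i\xi_j/\xi_l$ with $0\le i,j,l\le t$ has the same limit on $\gamma$ as on the sequence. In particular $\gamma$ diverges and has the same scale in $\mathcal P_1$. Each affine function is then zero on both, or asymptotic on both to the same multiple of the same $\xi_i$. Hence $f(\gamma)=\lim f(x^k)$ for all $f\in\mathcal F$, and the arcs obtained in this way represent $X$.

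For the lower bound let $X=\{(u,u^2,u^4,\dots,u^{2^{n-1}}):u\ge1\}$. By Lemma 4.1, on an arc of a representing family $x_1\to+\infty$ and $x_i^2/x_{i+1}\to1$ for $i<n$. So $x_n$ has leading exponent at least $2^{n-1}$. ■
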